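# Counting the Iterations of Generalized Orthogonal Matching Pursuit: A Short Proof of Stable Recovery under the RIP

Claude

*Autonomous unpublished manuscript*

***Abstract*—Generalized orthogonal matching pursuit (gOMP) selects $N$ columns per iteration. Wang, Kwon and Shim stated that it recovers a $K$-sparse signal within $\lceil 4\kappa K/N\rceil$ iterations, under a restricted isometry condition with parameter $\kappa$. We give a short proof based on one integral. Suppose that $\delta_s<1$, and put $\rho=\frac{1+\delta_N}{1-\delta_s}$ and $f=\lceil(4\rho+N-1)K/N\rceil$. If $s\ge K+Nf$, then the residual after $f$ iterations is no larger than the noise. This gives their exact recovery theorem for $N\le\kappa+1$ and their stable recovery theorem for $N\le2\kappa+1$. A restriction on $N$ is unavoidable, because both theorems are false when the stated count is below $K$. A second short argument, for small isometry constants, proves their two headline guarantees ($\lceil 6K/N\rceil$ and $\lceil 10K/N\rceil$ iterations, under their hypotheses) whenever the count is at least $K$. It also gives stable recovery in $\max\{K,\lfloor 7K/N\rfloor\}$ iterations for every $N$, provided that $\delta_{\max\{8,N+1\}K}\le 1/8$.**

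***Index Terms*—Compressive sensing, greedy algorithms, generalized orthogonal matching pursuit (gOMP), restricted isometry property (RIP), stable recovery**

## I. Introduction

Let $\mathbf x\in\mathbb R^n$ have at most $K$ nonzero entries, and suppose that we observe
$$\mathbf y=\mathbf{\Phi x}+\mathbf v,$$
where $\mathbf\Phi\in\mathbb R^{m\times n}$ is known and $\mathbf v$ is noise. The gOMP algorithm [2] estimates $\mathbf x$ as in Table I. The case $N=1$ is orthogonal matching pursuit (OMP). We run the loop without a stopping rule and allow ties to be broken arbitrarily.

**TABLE I. The gOMP iteration**, started from $T^0=\emptyset$, $\mathbf x^0=\mathbf 0$, $\mathbf r^0=\mathbf y$

| Step | Operation for $l=0,1,\dots$ |
|---|---|
| Correlate | $\mathbf u^l=\mathbf\Phi'\mathbf r^l$ |
| Select | $\Lambda^{l+1}$ indexes $N$ entries of $\mathbf u^l$ of largest magnitude, and $T^{l+1}=T^l\cup\Lambda^{l+1}$ |
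| Fit | $\mathbf x^{l+1}$ minimizes $\lVert\mathbf y-\mathbf{\Phi z}\rVert$ over $\mathbf z$ supported in $T^{l+1}$ |
| Update | $\mathbf r^{l+1}=\mathbf y-\mathbf{\Phi x}^{l+1}$ |

The isometry constant $\delta_s$ is the least $\delta$ such that
$$(1-\delta)\|\mathbf z\|^2\le\|\mathbf{\Phi z}\|^2\le(1+\delta)\|\mathbf z\|^2$$
for all $s$-sparse $\mathbf z$. Write $T=\operatorname{supp}(\mathbf x)$ and $\Gamma^k=T\setminus T^k$.

The main theorems of Wang, Kwon and Shim [1, Theorems 3.1 and 3.3] concern a positive multiple $\kappa$ of $\frac12$ and the order $s=(4\kappa+1)K+N-1$, with $\delta_s<1$. They assume that
$$\frac{1+\delta_N}{1-\delta_s}\,\ln\frac{c_0(1+\delta_K)}{1-\delta_s}\le\kappa. \tag{1}$$
They assert that for each $k$ some $f\le k+\lceil4\kappa|\Gamma^k|/N\rceil$ has the following property.

- **(E)** If $c_0=4$ and $\mathbf v=\mathbf 0$, then $T\subseteq T^f$.
- **(S)** If $c_0=8$, then $\|\mathbf r^f\|$ and $\|\mathbf x^f-\mathbf x\|$ are at most constant multiples of $\|\mathbf v\|$.

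Their headline cases are exact recovery in $\lceil6K/N\rceil$ iterations under $\delta_{7K+N-1}\le0.0231$, and stable recovery in $\lceil10K/N\rceil$ iterations under $\delta_{11K+N-1}<0.0627$. A later paper [3] gives stable recovery in $\max\{K,\lfloor8K/N\rfloor\}$ iterations under $\delta_{\max\{9,N+1\}K}\le1/8$. Xu [4] obtained a count of this form without noise.

These proofs, like those in [6] and [7], follow Zhang's analysis of OMP [5]. They sort the missing coefficients, cut them into dyadic blocks, chain exponential decay estimates across the blocks, and induct on the number of missing indices. The simplest earlier proof we know is that of Cohen, Dahmen and DeVore [8], for $N=1$. It replaces the blocks by an induction on best approximation errors with two cases, at the cost of larger constants.

This paper makes three contributions.

1) We prove (E) for $N\le\kappa+1$ and (S) for $N\le2\kappa+1$, from a stronger bound with no logarithm. The proof uses no induction, sorting or blocks, and noise needs no separate treatment.

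2) We show that (E) and (S) are false as stated for large $N$. The argument in [1] has a gap when $N>2$, and the ranges above always include $N\le2$.

3) For small isometry constants, a second short argument handles every $N$. It proves the headline cases of [1] for exactly those pairs $(K,N)$ for which they are true, and it improves the count in [3].

Section II gives the one lemma that we need. Section III states the results, Sections IV and V prove the two theorems, and Section VI concludes. The appendices prove the lemma and give the counterexamples.

All norms are Euclidean. The restriction of $\mathbf z$ to a set $S$ is $\mathbf z_S$, and $t_+=\max\{t,0\}$. We abbreviate $R_l=\|\mathbf r^l\|^2$ and $d_l=R_l-R_{l+1}\ge0$.

## II. Preliminaries

*Lemma 2.1:* Let $0<a\le1-\delta_s$ and $b\ge1+\delta_N$, and suppose that $s\ge K+Nl$. Then
$$\|\mathbf u^l_{\Lambda^{l+1}}\|^2\le b\,d_l, \tag{2}$$
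$$\sqrt a\,\|\mathbf x_{\Gamma^l}\|\le\sqrt a\,\|\mathbf x-\mathbf x^l\|\le\|\mathbf r^l\|+\|\mathbf v\|, \tag{3}$$
and every $\mathbf z$ supported in $T$ satisfies
$$R_l-\|\mathbf y-\mathbf{\Phi z}\|^2\le\sum_{i\in\Gamma^l}\big(2u^l_iz_i-az_i^2\big). \tag{4}$$

*Proof:* See Appendix A. ∎

These estimates are standard, and they underlie the one-step bounds in [5] and [9]. The usual next move is to bound each term of (4) by $(u_i^l)^2/a$. Section IV keeps the terms as they are.

## III. Sparse Signal Recovery by gOMP

Our main result holds for every $N$ and every $\delta_s<1$.

*Theorem 3.1 (Residual at the noise level):* Let $k\ge0$, $\gamma=|\Gamma^k|$ and $\delta_s<1$, and put
$$\rho=\frac{1+\delta_N}{1-\delta_s},\qquad f=k+\Big\lceil\frac{(4\rho+N-1)\gamma}{N}\Big\rceil .$$
If $s\ge K+Nf$, then
$$\|\mathbf r^f\|\le\|\mathbf v\|\qquad\text{and}\qquad\|\mathbf x^f-\mathbf x\|\le\frac{2\|\mathbf v\|}{\sqrt{1-\delta_s}}. \tag{5}$$
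In particular, $\mathbf v=\mathbf 0$ gives $\mathbf x^f=\mathbf x$ and $T\subseteq T^f$.

*Corollary 3.2:* Let $\kappa$ be a positive multiple of $\frac12$, let $s=(4\kappa+1)K+N-1$, and let $\delta_s<1$. If $4\rho+N-1\le4\kappa$, then for each $k$ some $f\le k+\lceil4\kappa|\Gamma^k|/N\rceil$ satisfies (5). In particular, (E) holds for $N\le\kappa+1$ and (S) holds for $N\le2\kappa+1$.

*Proof:* Let $f_k$ be the index that Theorem 3.1 assigns to $k$, and take $f=\min\{f_0,f_k\}$. Then
$$K+Nf\le K+N\lceil4\kappa K/N\rceil\le s,$$
so the theorem applies, started from $0$ or from $k$. Condition (1) gives $\rho\le\kappa/\ln c_0$. Hence $4\rho<3\kappa$ when $c_0=4$, and $4\rho<2\kappa$ when $c_0=8$. ∎

Since (1) forces $\kappa>1$, the corollary always covers $N\le2$. For larger $N$, the next theorem gives a better count when the isometry constant is small.

*Theorem 3.3 (Small isometry constants):* Let $0\le\delta<1$ and $\frac{1+\delta}{1-\delta}<\eta\le\frac43$. Let $k\ge0$ and $\gamma=|\Gamma^k|$, and put
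$$\lambda=\max\{1,4\eta^2/N\},\qquad f=k+\lfloor\lambda\gamma\rfloor .$$
If $\delta_{K+Nf}\le\delta$, then $\|\mathbf r^f\|\le\|\mathbf v\|/\varepsilon$, where $\varepsilon\in(0,1)$ is defined by $(1-\varepsilon)^4=\frac{1+\delta}{\eta(1-\delta)}$.

*Corollary 3.4:* There is an absolute constant $C$ such that $\|\mathbf x^f-\mathbf x\|\le C\|\mathbf v\|$ in each of the following cases, where $c$ is an integer.

1) $c\ge6$, $f=\lceil cK/N\rceil\ge K$, and $\delta_{(c+1)K+N-1}\le1/10$.

2) $c\ge7$, $f=\max\{K,\lfloor cK/N\rfloor\}$, and $\delta_{\max\{c+1,N+1\}K}\le1/8$.

*Proof:* Use Theorem 3.3 with $k=0$. Take $(\delta,\eta)=(1/10,\sqrt6/2)$ in the first case and $(\delta,\eta)=(1/8,\sqrt7/2)$ in the second. In both cases $f\ge\lfloor\lambda K\rfloor$, and the assumed order is at least $K+Nf$. The residual norm is nonincreasing, so $\|\mathbf r^f\|\le\|\mathbf v\|/\varepsilon$. Now apply (3). ∎

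Part 1 with $c=6$ and $c=10$ gives the headline cases of [1] whenever their counts are at least $K$. Part 2 with $c=8$ gives the bound of [3] on $\|\mathbf x^f-\mathbf x\|$, and $c=7$ improves it. The following proposition shows that the restrictions on $N$ cannot be dropped.

*Proposition 3.5 (Counterexamples):* Let $\mathbf v=\mathbf 0$.

1) For all $K$, $N$ and $\delta>0$, there are a $K$-sparse $\mathbf x$ and a matrix $\mathbf\Phi$ with unit columns and all isometry constants at most $\delta$, such that $T\not\subseteq T^f$ for every $f<K$.

2) For every large $K$, there are an integer $\kappa$, a $K$-sparse $\mathbf x$ and a matrix $\mathbf\Phi$ satisfying (1) with $c_0=8$ and $N=4\kappa$, such that $T\not\subseteq T^K$ for some choice of tie-breaking.

*Proof:* See Appendix B. ∎

*Remark 1 (The statements of [1]):* By part 1, (E) and (S) fail whenever (1) can be satisfied and $\lceil4\kappa K/N\rceil<K$. For example, the two headline cases fail at $K=N=7$ and $K=N=11$, respectively. Xu [4] had observed numerically that rapidly decaying signals can require $K$ iterations.

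The gap in [1] is in the proof of its inequality (25), which takes a set $\Gamma^k_{L-1}$ to have $2^{L-2}N$ elements. For $L=1$ that set is empty. The argument then yields one new support index where $N/2$ are needed, which suffices only for $N\le2$.

*Remark 2 (What is left open):* Part 2 shows that, for large $\kappa$, even the count $\max\{K,\lceil4\kappa K/N\rceil\}$ is too small. This is why the general bound in Theorem 3.1 is additive, while the maximum in Theorem 3.3 needs small $\delta$. Outside the ranges covered above, we do not determine for which $(\kappa,K,N)$ the statements (E) and (S) hold.

*Remark 3 (OMP):* For $N=1$, Theorem 3.1 gives $\lceil4\rho K\rceil$ iterations. Thus $8K$ iterations suffice under $\delta_{9K}\le1/3$, compared with $30K$ under $\delta_{31K}<1/3$ in [5]. For very small isometry constants, the noiseless count $\lceil2.8K\rceil$ of [7] is smaller than ours.

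Since $\mathbf v$ is arbitrary, (5) also bounds the residual by the best $K$-term approximation error of $\mathbf y$, with constant $1$. The corresponding constant in [8] is $8$. The earlier OMP bounds surveyed in [10] carry a logarithm of the condition number or of the accuracy. That paper reaches sparsity linear in the condition number with a different algorithm.

## IV. Proof of Theorem 3.1

### A. Outline

Put $a=1-\delta_s$ and $b=1+\delta_N$. By (3), it suffices to show that $R_f\le\|\mathbf v\|^2$. Suppose otherwise. For $k\le l\le f$, inequality (4) with $\mathbf z=\mathbf x$ gives
$$0<R_l-\|\mathbf v\|^2\le\sum_{i\in\Gamma^l}\big(2u_i^lx_i-ax_i^2\big). \tag{6}$$
Hence $\Gamma^l\ne\emptyset$ and $M_l:=\max_{i\in\Gamma^l}|u_i^l|>0$. In particular $\gamma\ge1$, so $f>k$. We obtain a contradiction by proving both
$$\sum_{l=k}^{f-1}\frac{d_l}{M_l^2}\ge\frac{4\gamma}{a} \tag{7}$$
and
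$$\sum_{l=k}^{f-1}\frac{d_l}{M_l^2}<\frac{4\gamma}{a}. \tag{8}$$

### B. Proof of (7)

The largest selected correlation has magnitude at least $M_l$, so (2) gives $b\,d_l\ge M_l^2$. If $\Lambda^{l+1}$ misses $\Gamma^l$, then all $N$ selected correlations have magnitude at least $M_l$, and $b\,d_l\ge NM_l^2$. This happens for all but at most $\gamma$ values of $l$. Therefore
$$b\sum_{l=k}^{f-1}\frac{d_l}{M_l^2}\ge N(f-k)-(N-1)\gamma\ge4\rho\gamma=\frac{4b\gamma}{a}.$$

### C. Proof of (8)

For $t>0$, let $D(t)$ be the sum of $d_l$ over those $l\in\{k,\dots,f-1\}$ with $M_l\le t$. If there is such an $l$, take the first one. By (6),
$$D(t)\le R_l-R_f<R_l-\|\mathbf v\|^2\le\sum_{i\in\Gamma^k}\big(2t|x_i|-ax_i^2\big)_+ .$$
If there is none, then $D(t)=0$ is still at most the right side. Since $M^{-2}=\int_M^\infty2t^{-3}\,dt$, we obtain
$$\sum_{l=k}^{f-1}\frac{d_l}{M_l^2}=\int_0^\infty D(t)\,\frac{2\,dt}{t^3}<\sum_{i\in\Gamma^k}\int_{a|x_i|/2}^\infty\big(2t|x_i|-ax_i^2\big)\frac{2\,dt}{t^3}.$$
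Each integral on the right equals $\frac8a-\frac4a=\frac4a$, whatever the size of $x_i$. This proves (8), and with it the theorem. ∎

## V. Proof of Theorem 3.3

### A. Outline

This proof keeps Zhang's idea [5] of restarting once enough support indices have been found. In place of his dyadic blocks, it uses the classical $O(1/j)$ recursion for relaxed greedy and Frank–Wolfe methods (see [11], [12]).

Put $a=1-\delta$ and $b=1+\delta$, and suppose for a contradiction that $\|\mathbf v\|<\varepsilon\|\mathbf r^f\|$. The same inequality then holds for all earlier residuals.

Let $l\ge k$ be the largest integer with $l+\lambda|\Gamma^l|\le k+\lambda\gamma$. Then $l\le f$. Also $\Gamma^l\neq\emptyset$, since otherwise $\|\mathbf r^f\|\le\|\mathbf r^l\|\le\|\mathbf v\|$.

For each integer $p\ge1$, let $\sigma_p$ be the sum of $x_i^2$ over $i\in\Gamma^l$ with the $p-1$ largest terms omitted. Thus $\sigma_p=0$ for $p>|\Gamma^l|$. Let $A=\max_pp\,\sigma_p>0$, fix a maximizer $p\le|\Gamma^l|$, and put $J=\lfloor\lambda p\rfloor$. Then $J\ge1$ and $l+J\le f$. We shall prove that
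$$\|\mathbf x_{\Gamma^{l+J}}\|^2\le\frac{\lambda A}{J+1}. \tag{9}$$
The right side is less than $A/p=\sigma_p$. So at least $p$ indices of $\Gamma^l$ are selected in these $J$ iterations, and
$$l+J+\lambda|\Gamma^{l+J}|\le l+\lambda|\Gamma^l|.$$
This contradicts the choice of $l$.

### B. Proof of (9)

For $0\le j\le J$, put $Y_j=R_{l+j}/\big(a(1-\varepsilon)^2\big)$. By (3) and $1+\varepsilon\le(1-\varepsilon)^{-1}$, we have $\|\mathbf x_{\Gamma^{l+j}}\|^2\le Y_j$. It therefore suffices to show that
$$Y_j\le\frac{\lambda A}{j+1}\qquad(1\le j\le J). \tag{10}$$

Let $S$ index the $|S|$ largest entries of $\mathbf x_{\Gamma^l}$ in magnitude, and write $\sigma=\sigma_{|S|+1}$. Let $\mathbf z$ be $\mathbf x$ with its entries in $\Gamma^l\setminus S$ set to zero. The RIP and convexity of the square give
$$\|\mathbf y-\mathbf{\Phi z}\|^2\le\big(\sqrt{b\sigma}+\varepsilon\sqrt{R_{l+j}}\big)^2\le\frac{b\sigma}{1-\varepsilon}+\varepsilon R_{l+j}.$$
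At iteration $l+j$, the right side of (4) is at most $\|\mathbf u_S^{l+j}\|^2/a$. Hence
$$(1-\varepsilon)^2R_{l+j}\le\|\mathbf u_S^{l+j}\|^2/a+b\sigma.$$
Since $(1-\varepsilon)^4=b/(a\eta)$, this reads
$$Y_j\le\frac{\eta}{ab}\|\mathbf u_S^{l+j}\|^2+\eta\sigma. \tag{11}$$
Taking $S=\emptyset$ gives $Y_0\le\eta A$.

Now let $j<J$, let $q\ge1$ be real, and take $|S|=\min\{\lfloor qN\rfloor,|\Gamma^l|\}$. Then $\sigma\le A/(qN)$. Because gOMP selects the $N$ largest correlations, (2) gives
$$\|\mathbf u_S^{l+j}\|^2\le q\,\|\mathbf u^{l+j}_{\Lambda^{l+j+1}}\|^2\le q\,b\,d_{l+j}\le q\,ab\,(Y_j-Y_{j+1}).$$
Insert these bounds into (11), set $t=1/(\eta q)$, and use $\eta^2/N\le\lambda/4$. We get
$$Y_{j+1}\le(1-t)Y_j+\tfrac14\lambda At^2\qquad\text{for all }0<t\le1/\eta. \tag{12}$$

For $j=0$, choose $t=1/\eta$. Since $\lambda\ge1$ and $1<\eta\le4/3$,
$$Y_1\le\lambda A\Big(\eta-1+\frac1{4\eta^2}\Big)\le\lambda A\Big(\frac13+\frac9{64}\Big)<\frac{\lambda A}2 .$$
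If (10) holds for some $j$ with $1\le j<J$, choose $t=2/(j+2)\le1/\eta$. Then (12) gives
$$Y_{j+1}\le\frac{\lambda A}{j+2}\Big(\frac j{j+1}+\frac1{j+2}\Big)\le\frac{\lambda A}{j+2}.$$
This proves (10), and with it the theorem. ∎

## VI. Conclusion

The iterations of gOMP can be counted by one integral, to which every missing coefficient contributes the same amount. This gives the exact and stable recovery theorems of [1] for $N\le\kappa+1$ and $N\le2\kappa+1$, respectively, with the residual bounded by the noise itself. Those theorems do not hold for unrestricted $N$. For small isometry constants, a short recursion proves their headline cases precisely when the stated number of iterations is at least $K$.

## Appendix A: Proof of Lemma 2.1

Write $\mathbf u=\mathbf u^l$. For any $\mathbf h$,
$$\|\mathbf y-\mathbf\Phi(\mathbf x^l+\mathbf h)\|^2=R_l-2\langle\mathbf u,\mathbf h\rangle+\|\mathbf{\Phi h}\|^2. \tag{13}$$

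For (2), let $\mathbf h$ equal $\mathbf u/b$ on $\Lambda^{l+1}$ and zero elsewhere. Then $\mathbf x^l+\mathbf h$ is supported in $T^{l+1}$. By (13) and the RIP, $R_{l+1}\le R_l-\|\mathbf u_{\Lambda^{l+1}}\|^2/b$.

For (3), note that $\mathbf x-\mathbf x^l$ is $s$-sparse, agrees with $\mathbf x$ on $\Gamma^l$, and has image $\mathbf r^l-\mathbf v$ under $\mathbf\Phi$.

For (4), take $\mathbf h=\mathbf z-\mathbf x^l$, which is $s$-sparse. By (13) and the RIP, the left side of (4) is at most $\sum_i(2u_ih_i-ah_i^2)$. The normal equations give $u_i=0$ on $T^l$, so those terms are nonpositive and may be dropped. Outside $T^l$ we have $h_i=z_i$, which vanishes unless $i\in\Gamma^l$. ∎

## Appendix B: Proof of Proposition 3.5

*Part 1.* Take orthonormal vectors $\mathbf e_{i,j}$ for $1\le i\le K$ and $1\le j\le N$. The $i$th group of columns is
$$\boldsymbol\phi_{i,1}=\mathbf e_{i,1},\qquad\boldsymbol\phi_{i,j}=\tau\,\mathbf e_{i,1}+\sqrt{1-\tau^2}\,\mathbf e_{i,j}\quad(2\le j\le N).$$
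As $\tau\downarrow0$, the matrix tends to the identity. So for small $\tau>0$ all its isometry constants are at most $\delta$. Further orthonormal columns in new coordinates may be appended to make $n$ as large as desired.

Give column $(i,1)$ the coefficient $\xi_i=(\tau/2)^i$, and give all other columns the coefficient zero. Distinct groups are orthogonal. Hence, once groups $1,\dots,i-1$ have been selected, the residual is $\sum_{h\ge i}\xi_h\mathbf e_{h,1}$. Its correlation with each column of group $i$ is at least $\tau\xi_i$, and its correlation with any other column is at most $\tau\xi_i/2$. So iteration $i$ selects exactly group $i$, and $K$ iterations are needed.

*Part 2.* Put $\kappa=\lceil32K^2\ln(256K^2)\rceil$ and $N=4\kappa$. Take orthonormal vectors $\mathbf e_1,\dots,\mathbf e_K,\mathbf g_1,\dots,\mathbf g_P$ with $P$ sufficiently large. Set $\mathbf e_0=\mathbf 0$ and $\mathbf g=(\mathbf g_1+\dots+\mathbf g_N)/\sqrt N$. The columns are all the $\mathbf g_j$, together with
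$$\boldsymbol\phi_i=\tfrac12(\mathbf e_i-\mathbf e_{i-1})+w_i\mathbf g,\qquad w_i=\frac2{\sqrt K}\Big(\frac1{K+1}-\frac{\mathbb 1_{\{i=1\}}}4\Big),\qquad1\le i\le K.$$

Then $\mathbf\Phi=\operatorname{diag}(\mathbf B/2,\mathbf I)(\mathbf I+\mathbf E)$, where $\mathbf B$ is the $K\times K$ difference matrix and $\|\mathbf E\|=\|\mathbf w\|$. We have $\|\mathbf B\|\le2$ and $\|\mathbf B^{-1}\|\le K$, and $\|\mathbf w\|\le1/5$ for large $K$. All singular values of $\mathbf\Phi$ therefore lie in $[1/(4K),6/5]$. Every isometry constant is thus at most $1-1/(16K^2)$, and (1) holds with $c_0=8$.

Give $\boldsymbol\phi_i$ the coefficient $K+1-i$, and give each $\mathbf g_j$ the coefficient zero. Then
$$\mathbf y=\tfrac12\sum_{i=1}^K\mathbf e_i+\tfrac12\sqrt K\,\mathbf g,\qquad\langle\boldsymbol\phi_i,\mathbf y\rangle=\frac1{K+1},\qquad\langle\mathbf g_j,\mathbf y\rangle=\tfrac12\sqrt{K/N}\quad(j\le N).$$
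For large $K$ we have $N<K(K+1)^2/4$, so the first iteration selects $\mathbf g_1,\dots,\mathbf g_N$.

Once $\boldsymbol\phi_1,\dots,\boldsymbol\phi_i$ have also been selected, where $0\le i<K$, the residual is $\frac12\sum_{h>i}\mathbf e_h$. It is orthogonal to every column except $\boldsymbol\phi_{i+1}$. If ties are broken in favor of unused $\mathbf g_j$, each further iteration finds exactly one support index. Hence $K+1$ iterations are needed. ∎
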